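\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Lff}{L_{\textit{ff}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem Statement}

\begin{document}

\title{The Trade-off Between Coherence and Convergence Rate in $k$-Leader Selection for Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leaders in a consensus network are usually chosen either for coherence, measured by the total steady-state variance under noise, or for convergence rate. We determine, up to absolute constants, how much convergence rate must be given up to keep coherence near its optimum. The setting is a connected, undirected, weighted network with noise-free leaders, in which both measures are defined by the same Laplacian. For every $k$ and every $\varepsilon\in[0,1]$, some set of $k$ leaders has variance within a factor $1+\varepsilon$ of the minimum and convergence rate within a factor $O(\min\{1/\varepsilon,\sqrt{k}\})$ of the maximum. For every $k$ and $\varepsilon$, this order cannot be improved. In particular, one leader set is always within a constant factor of both optima. The proof is constructive: a deterministic polynomial-time local search turns any $k$ leaders into $k$ leaders that meet the rate guarantee, while increasing the variance by a factor of at most $1+\varepsilon$. Our constants are explicit but large. We also show that the roles of the two measures cannot be exchanged, even in path graphs, and that no simultaneous constant-factor guarantee holds for noise-corrupted leaders.
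\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a leader-follower consensus system, a few agents hold a reference value, and the others track it by comparing their states with those of their neighbors. Vehicle formations and clock synchronization protocols are standard examples. A designer who can afford $k$ leaders wants the followers to approach the reference quickly and to stay close to it in the presence of noise.

Both properties are governed by the matrix $\Lff$ obtained by deleting the leaders' rows and columns from the Laplacian. The total steady-state variance, which measures \emph{coherence}, is half the trace of $\Lff^{-1}$~\cite{PB10}. The \emph{convergence rate} is the smallest eigenvalue of $\Lff$. These quantities also determine the $H_2$ and $H_\infty$ norms of the system~\cite{PSFS}. Patterson, McGlohon, and Dyagilev~\cite{PMD} optimized each of them exactly in path and ring graphs, and they observed that the two optimal leader sets can differ. Since a network has only one leader set, we ask how serious this conflict can be.

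Minimizing the variance is NP-hard in general, and it admits a fully polynomial approximation scheme in graphs of bounded treewidth~\cite{MS12}. For general graphs, there are greedy guarantees based on supermodularity~\cite{CBP14,MS12}, as well as convex relaxations and swap heuristics~\cite{LFJ14}. Column subset selection gives constant-factor guarantees if the number of leaders may exceed $k$ by a constant factor~\cite{GS12,YB26a}.

Maximizing the convergence rate is also NP-hard, and this objective is not submodular~\cite{ZWLZ}. It has been approached through heuristics~\cite{ZWLZ} and supermodular surrogates~\cite{CABP14}. A constant-factor guarantee was recently obtained for the related problem of adding edges to increase algebraic connectivity~\cite{YB26b}. The work closest to our question is that of Pirani et al.~\cite{PSFS}, who give a sufficient condition for a single leader to be optimal for both measures. We know of no published bound on the conflict that is tight for general networks and general $k$.

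We give such a bound for connected, undirected, weighted networks with noise-free leaders and a common Laplacian for the two measures. If the variance may exceed its minimum by a factor $1+\varepsilon$, where $0\le\varepsilon\le1$, then the factor lost in convergence rate in the worst network is
\[
\Theta\big(\min\{1/\varepsilon,\ \sqrt{k}\}\big).
\]
The implied constants do not depend on $k$, $\varepsilon$, the network size, or the weights. Thus the most coherent leader set can be slower than the fastest by a factor of order $\sqrt k$, but any fixed tolerance in coherence reduces this loss to a constant. The upper bound comes from a polynomial-time algorithm that accepts an arbitrary set of $k$ leaders, preserves its variance up to the factor $1+\varepsilon$, and adds no extra leader. It can therefore be run after any method for coherence.

This behavior differs from that of facility location, the analogy that guided~\cite{PMD}. There, total distance and maximum distance cannot in general be approximated together~\cite{AS17}. For example, place $N$ clients at $0$, $N$ clients at $1$, and one client at $\sqrt N$. Any two of these three sites miss one of the two optima by a factor of order $\sqrt N$.

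Our tools nevertheless come partly from facility location. We put a price on each leader, as in~\cite{JV01}, and we analyze add, drop, and swap moves by matching part of a local optimum to a global one, as in~\cite{AGK04}. We apply these moves to the shifted inverse trace of Batson, Spielman, and Srivastava~\cite{BSS12}, and we raise the shift gradually, as they do. The main new step is Proposition~\ref{stable.prop}: once the price is a large constant multiple of the optimal convergence time, no local optimum has more than $k$ leaders.

Section~\ref{problem.sec} defines the problem. Section~\ref{stable.sec} bounds the size of locally optimal leader sets, and Section~\ref{alg.sec} gives the algorithm and its guarantee. Section~\ref{examples.sec} contains the matching lower bound and two further limitations. Section~\ref{conclusion.sec} concludes.

\section{Problem Formulation}\label{problem.sec}

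\subsection{System Model}
Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and edge weights $W_{ij}\in[W_{\min},W_{\max}]$, where $W_{\min}>0$. Let $L$ be its Laplacian. The agents in a nonempty set $S\subseteq V$ are leaders, and their states are fixed at the reference value. The deviations of the followers from the reference obey
\[
\dot{\mathbf{x}}_f=-\Lff\,\mathbf{x}_f+\mathbf{w},
\]
where $\Lff$ is the principal submatrix of $L$ indexed by $V\setminus S$, and $\mathbf{w}$ is white noise of unit intensity. The total steady-state variance and the convergence rate are
\[
R(S)=\tfrac12\tr\big(\Lff^{-1}\big),\qquad C(S)=\lambda_{\min}(\Lff).
\]
These are the two measures of~\cite{PMD}, evaluated on the same Laplacian. We set $R(V)=0$ and $C(V)=\infty$. Adding a leader does not increase $R$ and does not decrease $C$. The diagonal entry of $\Lff^{-1}$ at $v$ is the effective resistance between $v$ and $S$.

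We regard vectors as functions on $V$, with Euclidean inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and standard basis $e_v$. Inequalities and maxima of vectors are entrywise. For a symmetric matrix $M$, we write $M[f,g]=f^TMg$ and $M[f]=M[f,f]$. Thus $L[f]=\sum_{\{i,j\}\in E}W_{ij}(f(i)-f(j))^2$. We abbreviate $S\cup\{t\}$ to $S+t$ and $S\setminus\{s\}$ to $S-s$.

\subsection{Leader Selection Problems}
Fix $1\le k<n$, and let
\[
R^*=\min_{1\le|S|\le k}R(S),\qquad C^*=\max_{1\le|S|\le k}C(S).
\]
Both optima are attained by sets of size exactly $k$.

\begin{problem}\label{joint.prob}
For $\varepsilon\in[0,1]$, the \emph{$k$-leader selection problem for fast convergence under a coherence constraint} is
\[
\begin{array}{ll}
\text{maximize}& C(S)\\
\text{subject to}& R(S)\le(1+\varepsilon)R^*,\quad 1\le|S|\le k.
\end{array}
\]
\end{problem}

We denote its optimal value by $C^*_\varepsilon$. Our aim is to determine how small $C^*_\varepsilon/C^*$ can be.

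\section{Locally Optimal Leader Sets}\label{stable.sec}

Throughout, $T$ is a set of $k$ leaders with $C(T)=C^*$, and
\[
\tau=1/C^*,\qquad \delta=10^{-8}.
\]
The algorithm will not need to know $T$ or $\tau$.

\subsection{The Potential and the Local Moves}
Fix a \emph{price} $\kappa>0$ and a \emph{shift} $\lambda\ge0$ with $\lambda\kappa\le\delta$. Define
\[
\Phi_\lambda(S)=\begin{cases}\tr\big((\Lff-\lambda I)^{-1}\big)&\text{if }C(S)>\lambda,\\ \infty&\text{otherwise,}\end{cases}
\qquad
\Psi_\lambda(S)=\Phi_\lambda(S)+\kappa(|S|-k).
\]
A finite value of $\Phi_\lambda(S)$ certifies both that $C(S)>\lambda$ and that $2R(S)\le\Phi_\lambda(S)$.

A \emph{move} adds one leader, swaps a leader with a follower, or, if $|S|>k$, drops one leader. A set $S$ with $|S|\ge k$ and $C(S)>\lambda$ is \emph{stable} if no move lowers $\Psi_\lambda$ by $\delta\kappa$ or more.

To describe the effect of a move, suppose that $C(S)>\lambda$, and put $A=L-\lambda I$. Let $X$ be $(\Lff-\lambda I)^{-1}$, padded with zeros to an $n\times n$ matrix. Its entries are nonnegative, because $\Lff-\lambda I$ is positive definite with nonpositive off-diagonal entries. For $t\notin S$ and $s\in S$, define
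\begin{equation}\label{defs.eq}
\gamma_t=X_{tt},\qquad g_t=Xe_t/\gamma_t,\qquad h_s=e_s-XAe_s,\qquad d_s=A[h_s].
\end{equation}
The vectors $g_t$ and $h_s$ are nonnegative. The vector $h_s$ is the unique one that equals $1$ at $s$, vanishes on $S-s$, and satisfies $Ah_s=0$ off $S$. The following rank-one update formulas are standard; see, for example,~\cite{LFJ14,FL24}.

\begin{lemma}\label{update.lem}
Let $C(S)>\lambda$, $s\in S$, and $t\notin S$.

(a) If $|S|\ge2$, then $C(S-s)>\lambda$ exactly when $d_s>0$. In that case, dropping $s$ changes $X$ to $X+h_sh_s^T/d_s$, and so raises $\Phi_\lambda$ by $\|h_s\|^2/d_s$.

(b) For the leader set $S+t$, the pair $(h,d)$ belonging to $t$ is $(g_t,1/\gamma_t)$, and the pair belonging to $s$ is
\[
\big(h_s-h_s(t)g_t,\ \ d_s+h_s(t)^2/\gamma_t\big).
\]
In particular, adding $t$ lowers $\Phi_\lambda$ by $\gamma_t\|g_t\|^2$.
\end{lemma}
\begin{IEEEproof}
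The number $d_s$ is the Schur complement of $\Lff-\lambda I$ in the principal submatrix of $A$ indexed by $(V\setminus S)+s$. Part (a) is then the block inversion formula. The two vectors in (b) have the required values on $S+t$, and $A$ annihilates them off $S+t$. Their quadratic forms follow from $A[g_t]=1/\gamma_t$ and $A[h_s,g_t]=0$. The last claim is (a) applied to $S+t$.
\end{IEEEproof}

Every stable set therefore satisfies
\begin{equation}\label{add.eq}
\gamma_t\|g_t\|^2\le(1+\delta)\kappa\le2\kappa\qquad\text{for all }t\notin S.
\end{equation}

\subsection{Comparison with the Fastest Leader Set}
We use the optimality of $T$ through the next lemma. It says that a vector with small energy relative to its norm cannot be dominated on $T$ by a small vector, where size is measured by the norm
\[
\tn{u}=\|u\|+\sqrt{\tau L[u]}.
\]

\begin{lemma}\label{cover.lem}
(a) If $u$ is the maximum of nonnegative vectors $u_1,\dots,u_m$, then $\|u\|^2\le\sum_i\|u_i\|^2$ and $L[u]\le\sum_iL[u_i]$. An empty maximum is taken to be $0$.

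(b) If $f,u\ge0$ and $u\ge f$ on $T$, then $\|f\|\le\sqrt{\tau L[f]}+\tn{u}$.
\end{lemma}
\begin{IEEEproof}
Part (a) follows from $u(v)^2\le\sum_iu_i(v)^2$ and $|u(v)-u(w)|\le\max_i|u_i(v)-u_i(w)|$. For (b), the vector $z=\max\{f-u,0\}$ vanishes on $T$. Hence
\[
\|z\|\le\sqrt{\tau L[z]}\le\sqrt{\tau L[f-u]}\le\sqrt{\tau L[f]}+\sqrt{\tau L[u]}.
\]
Now use $0\le f\le u+z$.
\end{IEEEproof}

\subsection{The Size of a Stable Set}

\begin{proposition}\label{stable.prop}
If $\kappa\ge\tau/\delta$ and $0\le\lambda\le\delta/\kappa$, then every stable set has exactly $k$ members.
\end{proposition}

The idea is to count. A leader $s$ that cannot be dropped has a vector $h_s$ of small energy, so Lemma~\ref{cover.lem} makes it expensive to dominate $h_s$ on $T$. Swap stability bounds the cost at each $t\in T$ by a hitting probability, up to small errors, and these probabilities sum to at most one over $s$. This alone would give only $|S|\le(1+O(\sqrt\delta))k$. To reach the exact budget, we match off the leaders that nearly coincide with nodes of $T$ and find strict slack for the others.

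\begin{IEEEproof}
Suppose that $S$ is stable and $|S|>k$. In particular, $|S|\ge2$. Put $B=L+\lambda I$.

\emph{Step 1: Drops and swaps.}
By Lemma~\ref{update.lem}(a), $(1-\delta)\kappa d_s\le\|h_s\|^2$ for every $s\in S$; this is trivial if $d_s\le0$. Since $B[h_s]=d_s+2\lambda\|h_s\|^2$,
\begin{equation}\label{drop.eq}
\kappa B[h_s]\le2\|h_s\|^2.
\end{equation}
We claim that for $s\in S$ and $t\notin S$,
\begin{equation}\label{swap.eq}
\|g_t\|^2\le\frac{(1+2\delta)\|h_s\|^2}{\gamma_tB[h_s]+2h_s(t)^2}+\frac{\delta\kappa}{\gamma_t}.
\end{equation}
The denominator is positive because $h_s$ is not constant. Let $b=\gamma_t\|g_t\|^2-\delta\kappa$, so that $b\le\kappa$ by \eqref{add.eq}. If $b\le0$, the claim is immediate. Otherwise, let $(h',d')$ be the pair belonging to $s$ in $S+t$. If $d'>0$, swapping $s$ for $t$ changes $\Psi_\lambda$ by $\|h'\|^2/d'-\gamma_t\|g_t\|^2$, so stability gives $\|h'\|^2\ge bd'$. This inequality also holds if $d'\le0$. Since $h_s=h'+h_s(t)g_t$ is a sum of nonnegative vectors,
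\[
\|h_s\|^2\ge\|h'\|^2+h_s(t)^2\|g_t\|^2\ge b\big(d_s+2h_s(t)^2/\gamma_t\big).
\]
Adding $2\delta\|h_s\|^2\ge2\lambda b\|h_s\|^2$ gives
\[
(1+2\delta)\|h_s\|^2\ge b\big(B[h_s]+2h_s(t)^2/\gamma_t\big),
\]
which is \eqref{swap.eq}.

\emph{Step 2: Passing to a random walk.}
The definitions \eqref{defs.eq} and Lemma~\ref{update.lem} remain valid with $B$ in place of $A$. Denote the resulting versions of $X,\gamma_t,g_t,h_s,d_s$ by
\[
Y,\quad 1/c_t,\quad q_t,\quad p_s,\quad a_s,
\]
respectively. Thus $c_t=B[q_t]$ and $a_s=B[p_s]>0$.

Let $r_s=h_s-p_s$. This vector vanishes on $S$, and $Ar_s=2\lambda p_s$ off $S$. Moreover, $A[h_s,r_s]=B[p_s,r_s]=0$. It follows that $A[p_s]=d_s+A[r_s]\ge d_s$ and $B[h_s]=a_s+B[r_s]$. Hence
\begin{equation}\label{comp.eq}
r_s=2\lambda Xp_s\ge0,\qquad d_s\le a_s\le B[h_s],\qquad B[r_s]\le B[h_s]-d_s=2\lambda\|h_s\|^2.
\end{equation}
Applied to the leader $t$ of $S+t$, the same facts give $q_t\le g_t$ and $1/\gamma_t\le c_t\le1/\gamma_t+2\lambda\|g_t\|^2$. Together with \eqref{add.eq} and \eqref{drop.eq}, they yield
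\begin{equation}\label{comp2.eq}
1\le c_t\gamma_t\le2,\qquad \|q_t\|^2\le2\kappa c_t,\qquad \kappa a_s\le2\|h_s\|^2.
\end{equation}

Consider the walk that steps from $v$ to a neighbor $w$ with probability $W_{vw}/(L_{vv}+\lambda)$ and is killed with the remaining probability. Its starting node counts as visited. Its hitting probabilities solve the linear systems that define $p_s$ and $q_t$; see~\cite{LP16} for this correspondence. Thus $p_s(v)$ is the probability that the walk from $v$ first enters $S$ at $s$, and $q_t(v)$ is the probability that it visits $t$ before $S$. In particular,
\begin{equation}\label{sum.eq}
\textstyle\sum_{s\in S}p_s(v)\le1\qquad\text{for all }v.
\end{equation}

Fix $s\in S$. By Lemma~\ref{update.lem}(a), the version of $Y$ for the leader set $S-s$ is
\begin{equation}\label{Z.eq}
Z=Y+p_sp_s^T/a_s.
\end{equation}
For $v,w\notin S-s$, the walk from $v$ visits $w$ before $S-s$ with probability $Z_{vw}/Z_{ww}$. For $t\notin S$, let $\pi_{st}$ be the probability that the walk from $s$ visits $t$ before $S-s$. Then
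\begin{equation}\label{pi.eq}
\pi_{st}=\frac{p_s(t)}{a_sZ_{tt}}=\frac{c_tp_s(t)}{a_s+c_tp_s(t)^2}.
\end{equation}
Define
\[
\rho_{st}=p_s(t)\pi_{st},\qquad
\sigma_{st}=\frac{\rho_{st}}{1+\rho_{st}}=\frac{c_tp_s(t)^2}{a_s+2c_tp_s(t)^2},\qquad
u_{st}=p_s(t)q_t.
\]
The vector $u_{st}$ is nonnegative and agrees with $p_s$ at $t$.

Suppose that $p_s(t)\le249/250$. Then $\rho_{st}\le249/250$, and \eqref{comp2.eq} gives
\[
\kappa c_tp_s(t)^2=\kappa a_s\,\sigma_{st}\frac{1+\rho_{st}}{1-\rho_{st}}\le1000\,\sigma_{st}\|h_s\|^2.
\]
Multiply \eqref{swap.eq} by $p_s(t)^2$, and use $q_t\le g_t$, $\gamma_t\ge1/c_t$, $B[h_s]\ge a_s$, and $h_s(t)\ge p_s(t)$. This gives the first bound below. The second follows from $\tau\le\delta\kappa$ and $L[q_t]\le c_t$:
\begin{equation}\label{cost.eq}
\|u_{st}\|^2\le(1+1002\delta)\,\sigma_{st}\|h_s\|^2,\qquad
\tau L[u_{st}]\le1000\delta\,\sigma_{st}\|h_s\|^2.
\end{equation}

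\emph{Step 3: Matched leaders.}
Call $s\in S$ \emph{matched} if $p_s(t)>249/250$ for some $t\in T$. Choose one such $t$ as its partner, taking $s$ itself if $s\in T$. By \eqref{sum.eq}, distinct leaders have distinct partners. Let $S_2$ be the set of unmatched leaders, $T_1$ the set of partners that lie outside $S$, and $T_2$ the set of nodes of $T$ that are not partners. Then
\begin{equation}\label{count.eq}
S_2\cap T=\emptyset,\qquad T\setminus S=T_1\cup T_2,\qquad |S_2|>|T_2|.
\end{equation}
The bounds \eqref{cost.eq} hold for all $s\in S_2$ and $t\in T\setminus S$. The set $T_1$ may be much larger than $S_2$, so we need two estimates for it that do not depend on its size.

First, let $s\in S_2$, and let $t\in T_1$ be the partner of $s'$. Then $p_s(t)\le1/250$. The walk from $s$ first enters $S-s$ at $s'$ with probability at least $\pi_{st}p_{s'}(t)\ge\frac{249}{250}\pi_{st}$. These events are disjoint for different $s'$. Therefore $\sum_{t\in T_1}\pi_{st}\le250/249$, and
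\begin{equation}\label{tail.eq}
\textstyle\sum_{t\in T_1}\sigma_{st}\le\sum_{t\in T_1}p_s(t)\pi_{st}\le1/249.
\end{equation}

Second, every vector $f$ that vanishes on $S$ satisfies
\begin{equation}\label{bessel.eq}
\textstyle\sum_{t\in T_1}c_tf(t)^2\le2B[f].
\end{equation}
To see this, note that $p_{s'}(v)\ge q_t(v)p_{s'}(t)$ when $t\in T_1$ is the partner of $s'$. By \eqref{sum.eq}, $\sum_{t\in T_1}q_t(v)\le2$ for every $v$. The form $B$ is an inner product on the vectors that vanish on $S$, and $B[f,q_t]=c_tf(t)$ for such vectors. The Gram matrix of the vectors $q_t/\sqrt{c_t}$, $t\in T_1$, thus has entries $\sqrt{c_t/c_{t'}}\,q_{t'}(t)$. It is similar to the nonnegative matrix with entries $q_{t'}(t)$, whose row sums are at most $2$. Its largest eigenvalue is therefore at most $2$. Hence $\sum_{t\in T_1}B[f,q_t]^2/c_t\le2B[f]$, which is \eqref{bessel.eq}.

\emph{Step 4: Dominating $r_s$ on $T$.}
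For $s\in S_2$, put
\[
u'_s=\max_{t\in T\setminus S}r_s(t)q_t,\qquad
\beta_s=\frac{\kappa}{\|h_s\|^2}\sum_{t\in T\setminus S}c_tr_s(t)^2.
\]
Then $u'_s\ge r_s$ on $T$. By Lemma~\ref{cover.lem}(a) and \eqref{comp2.eq},
\begin{equation}\label{uprime.eq}
\tn{u'_s}\le(\sqrt2+\sqrt\delta)\sqrt{\beta_s}\,\|h_s\|\le1.5\sqrt{\beta_s}\,\|h_s\|.
\end{equation}
By \eqref{bessel.eq} and \eqref{comp.eq}, the nodes of $T_1$ contribute at most $4\lambda\kappa\le4\delta$ to each $\beta_s$.

Now fix $t\in T_2$. By \eqref{comp.eq}, $r_s(t)=2\lambda\gamma_t\langle g_t,p_s\rangle$. For distinct leaders $s$ and $s'$, we have $B[p_s,p_{s'}]=(Bp_s)(s')\le0$. Hence, for any numbers $y_s\ge0$,
\[
\textstyle\lambda\big\|\sum_sy_sp_s\big\|^2\le B\big[\sum_sy_sp_s\big]\le\sum_sy_s^2a_s.
\]
Take $y_s=\langle g_t,p_s\rangle/a_s$ for $s\in S_2$, and let
\[
\textstyle D=\sum_{s\in S_2}y_s^2a_s=\big\langle g_t,\sum_{s\in S_2}y_sp_s\big\rangle.
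\]
The Cauchy--Schwarz inequality gives $\lambda D^2\le\|g_t\|^2D$, so $\lambda D\le\|g_t\|^2$. By \eqref{comp2.eq} and \eqref{add.eq}, the contribution of $t$ to $\sum_{s\in S_2}\beta_s$ is at most
\[
2c_t\sum_{s\in S_2}\frac{r_s(t)^2}{a_s}=8\lambda^2c_t\gamma_t^2D\le8\lambda\,(c_t\gamma_t)\,(\gamma_t\|g_t\|^2)\le32\delta.
\]
Since $|T_2|<|S_2|$, we obtain
\begin{equation}\label{beta.eq}
\frac1{|S_2|}\sum_{s\in S_2}\beta_s\le36\delta.
\end{equation}

\emph{Step 5: Dominating $p_s$ on $T$.}
Fix $s\in S_2$, and let
\[
U=\{t\in T_2:\ p_s(t)\le1/20\ \text{and}\ \pi_{st}\ge19/20\}.
\]
If $t\in T_2\setminus U$, then either $p_s(t)>1/20$ or $\pi_{st}<19/20$. In the first case we use $\sigma_{st}\le p_s(t)/(1+p_s(t))$, and in the second we use $\sigma_{st}\le p_s(t)\pi_{st}$. Both give
\begin{equation}\label{slack.eq}
\sigma_{st}\le\tfrac{20}{21}\,p_s(t)\qquad\text{for }t\in T_2\setminus U.
\end{equation}

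If $U$ is nonempty, let $t_0\in U$ maximize $p_s$ over $U$. We show that one vector suffices for all of $U$:
\begin{equation}\label{one.eq}
\tfrac54\,u_{st_0}(t)\ge p_s(t)\qquad\text{for all }t\in U.
\end{equation}
This is clear for $t=t_0$. For any other $t\in U$, the walk from $s$ visits both $t$ and $t_0$ before $S-s$ with probability at least $\pi_{st}+\pi_{st_0}-1\ge0.9$. By the Markov property at the first of these two visits, this probability is at most $Z_{tt_0}/\min\{Z_{tt},Z_{t_0t_0}\}$. By \eqref{pi.eq}, we have $a_sZ_{tt}\ge p_s(t)$ and $a_sZ_{t_0t_0}\ge p_s(t_0)\ge p_s(t)$. Hence $a_sZ_{tt_0}\ge0.9\,p_s(t)$. Now \eqref{Z.eq} and \eqref{pi.eq} give
\[
a_sY_{tt_0}=a_sZ_{tt_0}-p_s(t)p_s(t_0)\ge0.85\,p_s(t),\qquad
a_sY_{t_0t_0}\le a_sZ_{t_0t_0}\le p_s(t_0)/0.95.
\]
Thus $u_{st_0}(t)=p_s(t_0)Y_{tt_0}/Y_{t_0t_0}\ge0.8\,p_s(t)$, which proves \eqref{one.eq}.

Let $u_s$ be the maximum of $\frac54u_{st_0}$ and the vectors $u_{st}$ with $t\in T\setminus(S\cup U)$, and put
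\[
m_s=\tfrac{25}{16}\,\sigma_{st_0}+\sum_{t\in T\setminus(S\cup U)}\sigma_{st}.
\]
The terms involving $t_0$ are omitted if $U$ is empty. Since $s\notin T$, the vector $p_s$ vanishes on $T\cap S$. Therefore $u_s\ge p_s$ on all of $T$. By Lemma~\ref{cover.lem}(a) and \eqref{cost.eq},
\begin{equation}\label{u.eq}
\tn{u_s}\le\big(\sqrt{1+1002\delta}+\sqrt{1000\delta}\big)\sqrt{m_s}\,\|h_s\|\le1.004\sqrt{m_s}\,\|h_s\|.
\end{equation}
From \eqref{tail.eq}, \eqref{slack.eq}, and $\sigma_{st_0}\le p_s(t_0)\le1/20$, we get
\[
m_s\le\frac1{249}+\frac{20}{21}\sum_{t\in T_2}p_s(t)+\frac1{20}\Big(\frac{25}{16}-\frac{20}{21}\Big).
\]
By \eqref{sum.eq} and \eqref{count.eq}, the average of $\sum_{t\in T_2}p_s(t)$ over $s\in S_2$ is less than $1$. Consequently,
\begin{equation}\label{m.eq}
\frac1{|S_2|}\sum_{s\in S_2}m_s\le0.988.
\end{equation}

\emph{Step 6: The contradiction.}
For $s\in S_2$, we have $u_s+u'_s\ge h_s$ on $T$. Also, $\tau L[h_s]\le2\delta\|h_s\|^2$ by \eqref{drop.eq}. Lemma~\ref{cover.lem}(b), with \eqref{uprime.eq} and \eqref{u.eq}, gives
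\[
1\le\sqrt{2\delta}+1.004\sqrt{m_s}+1.5\sqrt{\beta_s}.
\]
Average this over the nonempty set $S_2$. By concavity of the square root, \eqref{beta.eq}, and \eqref{m.eq},
\[
1\le\sqrt{2\delta}+1.004\sqrt{0.988}+1.5\sqrt{36\delta}<0.0002+0.998+0.0009<1.
\]
This contradiction proves the proposition.
\end{IEEEproof}

The proposition already links the optimal values of the two problems: the variance saved by one more leader is at most a constant times the optimal convergence time.

\begin{corollary}
Let $R^*_k$ and $C^*_k$ denote the optimal values with $k$ leaders. Then $R^*_k-R^*_{k+1}\le1/(2\delta C^*_k)$.
\end{corollary}
\begin{IEEEproof}
Take $\lambda=0$ and $\kappa=\tau/\delta$. Start from a most coherent set of $k+1$ leaders, and make moves that lower $\Psi_0$ by at least $\delta\kappa$ until the set is stable. The final set has $k$ members, so $2R^*_k\le2R^*_{k+1}+\kappa$.
\end{IEEEproof}

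\section{Leader Selection for Both Objectives}\label{alg.sec}

Algorithm~\ref{joint.alg} starts with $\lambda=0$ and alternates between local search and small increases of $\lambda$. The search may temporarily use more than $k$ leaders. If it stops above the budget, Proposition~\ref{stable.prop} shows that the price was too low, and the algorithm restarts with twice the price.

\begin{algorithm}[t]
\caption{Leader selection for coherence and convergence rate.}\label{joint.alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Laplacian $L$, set $S_0$ of $k$ leaders, $\varepsilon\in[0,1]$
\State \textbf{Output:} Set $S$ of $k$ leaders
\State $\kappa\gets1/(\delta\max_vL_{vv})$
\State $\lambda\gets0$;\quad $\bar\lambda\gets\min\{\delta,\varepsilon/8\}/\kappa$ \label{start.line}
\State $S\gets S_0$ if $\Psi_0(S_0)\le\Psi_0(V)$, and $S\gets V$ otherwise
\Loop
\If{some move lowers $\Psi_\lambda(S)$ by at least $\delta\kappa$}
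\State make such a move
\ElsIf{$|S|>k$}
\State $\kappa\gets2\kappa$, and go to line \ref{start.line}
\ElsIf{$\lambda<\bar\lambda$}
\State $\lambda\gets\lambda+\bar\lambda/n$
\Else
\State \textbf{return} $S$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main.thm}
Let $G$ be a connected undirected graph with positive weights, let $S_0$ be any set of $k$ nodes with $1\le k<n$, and let $\varepsilon\in[0,1]$. Algorithm~\ref{joint.alg} returns a set $S$ of exactly $k$ leaders such that
\[
R(S)\le(1+\varepsilon)R(S_0)\qquad\text{and}\qquad C(S)\ge c\,\max\{\varepsilon,k^{-1/2}\}\,C^*,
\]
where $c=\delta^2/2$ is an absolute constant. It uses $O\big(n^4\log(nW_{\max}/W_{\min})\big)$ arithmetic operations.
\end{theorem}
\begin{IEEEproof}
\emph{Coherence.} Consider a run at a fixed price $\kappa$. Its initial potential $\psi$ satisfies $\psi\le\min\{2R(S_0),n\kappa\}$. We claim that, after $i\le n$ increases of $\lambda$,
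\begin{equation}\label{inv.eq}
\Psi_\lambda(S)\le\Big(1+\frac{\varepsilon}{2n}\Big)^i\psi\le e^{\varepsilon/2}\psi\le(1+\varepsilon)\psi.
\end{equation}
Moves only lower the potential. When $\lambda$ is increased by $\Delta=\bar\lambda/n$, the set $S$ is stable and has $k$ members. By induction, $\tr X=\Psi_\lambda(S)\le2n\kappa$. Each nonzero eigenvalue $\mu$ of $X$ thus satisfies $\Delta\mu\le2\delta\le1/2$. So $C(S)>\lambda+\Delta$, and $\mu$ changes to $\mu/(1-\Delta\mu)\le\mu+2\Delta\mu^2$. By \eqref{add.eq},
\[
\tr(X^2)=\sum_{t\notin S}\gamma_t^2\|g_t\|^2\le2\kappa\tr X.
\]
The potential therefore grows by a factor of at most $1+4\Delta\kappa\le1+\varepsilon/(2n)$. This proves \eqref{inv.eq}. On return, $2R(S)\le\Psi_\lambda(S)\le2(1+\varepsilon)R(S_0)$.

\emph{Running time.} Within a run, the potential is nonnegative, starts at no more than $n\kappa$, and increases by at most $n\kappa$ in total. The run therefore makes at most $2n/\delta$ moves. By Lemma~\ref{update.lem}, all moves can be evaluated from the quantities \eqref{defs.eq} and the inner products of the vectors $g_t$ and $h_s$, which take $O(n^3)$ operations to compute. Each run thus takes $O(n^4)$ operations.

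By Proposition~\ref{stable.prop}, a run with $\kappa\ge\tau/\delta$ returns a set. The first price is at most $\tau/\delta$, because $C^*\le\max_vL_{vv}$. Hence the final price satisfies
\begin{equation}\label{price.eq}
\kappa\le2\tau/\delta.
\end{equation}
Every effective resistance is at most $n/W_{\min}$, so $\tau\le2R(T)\le n^2/W_{\min}$. Since $\max_vL_{vv}\le nW_{\max}$, there are $O(\log(nW_{\max}/W_{\min}))$ runs.

\emph{Convergence rate.} The returned set satisfies
\[
C(S)>\bar\lambda\ge\delta\varepsilon/\kappa\ge c\,\varepsilon\,C^*.
\]
It remains to prove the bound in terms of $k$. Write $C=C(S)$. Let $f\ge0$ be a unit eigenvector of $\Lff$ with eigenvalue $C$, extended by zero on $S$; it exists by the Perron--Frobenius theorem. Since $f=(C-\lambda)Xf$, inequality \eqref{add.eq} gives
\[
f(t)^2\le C^2\gamma_t^2\|g_t\|^2\le2\kappa C^2\gamma_t\qquad\text{for }t\notin S.
\]
The vector $u=\max_{t\in T\setminus S}f(t)g_t$ dominates $f$ on $T$. We have $\|g_t\|^2\le2\kappa/\gamma_t$ and $L[g_t]=1/\gamma_t+\lambda\|g_t\|^2\le2/\gamma_t$. Lemma~\ref{cover.lem}(a) then gives $\|u\|^2\le4k\kappa^2C^2$ and $L[u]\le4k\kappa C^2$. By Lemma~\ref{cover.lem}(b) and \eqref{price.eq},
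\[
1\le\sqrt{\tau C}+2\sqrt k\,\big(\kappa+\sqrt{\kappa\tau}\big)C\le\sqrt{\tau C}+6\sqrt k\,\tau C/\delta.
\]
One of the last two terms is at least $1/2$. In either case, $C/C^*=\tau C\ge\delta/(12\sqrt k)\ge c/\sqrt k$.
\end{IEEEproof}

For rational weights and rational $\varepsilon$, every quantity in the algorithm can be recomputed exactly from $L$, $S$, $\kappa$, and $\lambda$. The running time is then also polynomial in the bit length of the input.

\begin{corollary}\label{exist.cor}
In every connected undirected graph with positive weights, and for all $1\le k<n$ and $\varepsilon\in[0,1]$,
\[
C^*_\varepsilon\ge c\,\max\{\varepsilon,k^{-1/2}\}\,C^*.
\]
Moreover, every set $S$ of $k$ leaders with $R(S)=R^*$ satisfies $C(S)\ge c\,C^*/\sqrt k$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{main.thm} to a set $S_0$ with $R(S_0)=R^*$. When $\varepsilon=0$, the shift stays at zero, so the algorithm returns either $S_0$ or a set of $k$ leaders with strictly smaller variance. The latter is impossible.
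\end{IEEEproof}

In path and ring graphs, an optimal $S_0$ is computed by the algorithms of~\cite{PMD}. A feasible set for Problem~\ref{joint.prob} that meets the bound of Corollary~\ref{exist.cor} can then be found in polynomial time. In general graphs, Theorem~\ref{main.thm} turns any $\alpha$-approximation for coherence into a $(1+\varepsilon)\alpha$-approximation that also meets the rate guarantee. The rate guarantee itself does not depend on the quality of $S_0$.

\section{Worst-Case Examples}\label{examples.sec}

\subsection{Tightness of the Trade-off}
In the following network, fast convergence requires many leaders in a dense core. Coherence is best served by about $\sqrt k$ leaders in the core, with the rest placed on weakly attached nodes.

\begin{theorem}\label{lower.thm}
For every $k\ge1$ and $\varepsilon\in[0,1]$, there is a connected undirected weighted graph with
\[
C^*_\varepsilon\le8\max\{\varepsilon,k^{-1/2}\}\,C^*.
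\]
Hence the supremum of $C^*/C^*_\varepsilon$ over such graphs is $\Theta(\min\{1/\varepsilon,\sqrt k\})$, with absolute implied constants and with $1/0=\infty$.
\end{theorem}
\begin{IEEEproof}
Take a complete graph on $N$ \emph{core} nodes with edge weights $1/N$. Add $k$ \emph{satellites}, each joined to every core node by an edge of weight $k/N^2$. We keep $k$ fixed and let $N\to\infty$. By monotonicity, it suffices to consider sets of exactly $k$ leaders. Such a set $S_j$ has $j$ leaders in the core, for some $0\le j\le k$, and leaves $j$ satellites as followers.

Suppose that $j\ge1$. Vectors on the core followers that sum to zero give the eigenvalue $1+k^2/N^2$ of $\Lff$, with multiplicity $N-j-1$. Vectors on the satellite followers that sum to zero give the eigenvalue $k/N$, with multiplicity $j-1$. The other two eigenvalues are those of
\[
\frac1N\begin{bmatrix}j+k^2/N&-k\sqrt{j(N-j)}/N\\-k\sqrt{j(N-j)}/N&k\end{bmatrix}.
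\]
It follows that
\[
NC(S_j)\to j,\qquad \frac{2R(S_j)}{N}\to1+\frac1j+\frac jk.
\]
For $j=0$, the smallest eigenvalue is $k^2/N^2$, so these two limits are $0$ and $\infty$, respectively.

Thus $NC^*\to k$. The choice $j=\lceil\sqrt k\rceil$ shows that $\lim2R^*/N\le1+3/\sqrt k$, and so $\lim2(1+\varepsilon)R^*/N\le1+\varepsilon+6/\sqrt k$. There are finitely many values of $j$. For large $N$, every $S_j$ that is feasible for Problem~\ref{joint.prob} therefore has $j\ge1$ and
\[
\frac jk\le\varepsilon+\frac6{\sqrt k}\le7\max\{\varepsilon,k^{-1/2}\}.
\]
Since $C(S_j)/C^*\to j/k$, the first claim holds for large $N$. The second follows from the first and Corollary~\ref{exist.cor}.
\end{IEEEproof}

\subsection{Nearly Optimal Convergence Rate}
One might hope to exchange the roles of the two measures, keeping the rate within $1+\varepsilon$ of optimal and the variance within a factor that depends only on $\varepsilon$. This fails already in one dimension.

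\begin{proposition}\label{path.prop}
For every $k\ge1$ and $\alpha\in(3/4,1]$, there is a weighted path graph in which every set $S$ of at most $k$ leaders with $C(S)\ge\alpha C^*$ has $R(S)\ge(k/3)R^*$.
\end{proposition}
\begin{IEEEproof}
Take $k+1$ paths $D_0,\dots,D_k$, called blocks, whose edges have a large weight $w$. The two end blocks have $k$ nodes each, and the others have $2k$. Join consecutive blocks end to end through one connector node, using two edges of weight $1$. Let $K$ be the set of the $k$ connectors.

With leader set $K$, the constant vector on each block has Rayleigh quotient $1/k$. Hence $2R(K)\ge k(k+1)$, and $C(K)\to1/k$ as $w\to\infty$.

Now let $S\ne K$ with $|S|\le k$. Contracting the blocks gives a path on $2k+1$ nodes, whose only vertex cover of size at most $k$ is $K$. So some block and an adjacent connector contain no leader. Let $f$ equal $1$ on that block, $1/2$ on that connector, and $0$ elsewhere. For an interior block, $L[f]=3/2$ and $\|f\|^2\ge2k$. For an end block, $L[f]=1/2$ and $\|f\|^2\ge k$. Thus $C(S)\le3/(4k)$. For large $w$, only $K$ achieves the rate $\alpha C^*$.

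Finally, place one leader in each of $D_1,\dots,D_k$. Up to terms that vanish as $w\to\infty$, the effective resistance to the leaders is $2$ on $D_0$, at most $1$ at each connector, and $0$ elsewhere. Hence $2R^*\le3k+1$ for large $w$, and $R(K)\ge(k/3)R^*$.
\end{IEEEproof}

\subsection{Noise-Corrupted Leaders}
In the noise-corrupted model~\cite{LFJ14}, leaders are also subject to noise and track the reference with a finite gain. For unit gain, $R$ and $C$ are defined as before, with $L+\sum_{s\in S}e_se_s^T$ in place of $\Lff$. Our positive result does not extend to this model.

\begin{proposition}\label{noisy.prop}
For every $k\ge1$, there is a connected undirected weighted graph in which every set $S$ of $k$ noise-corrupted leaders with unit gain satisfies
\[
\frac{R(S)}{R^*}\cdot\frac{C^*}{C(S)}\ge\frac{\sqrt k}{4},
\]
where all four quantities refer to the noise-corrupted model.
\end{proposition}
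\begin{IEEEproof}
Use the graph of Theorem~\ref{lower.thm}, but give the core edges weight $w$. Let $j$ of the leaders lie in the core. As $w\to\infty$, all but $k+1$ eigenvalues diverge. The rest converge to the eigenvalues of the compression to vectors that are constant on the core.

Write this compression in the basis formed by the normalized indicator of the core and the indicators of the satellites. Its off-diagonal entries are $O(N^{-3/2})$ for fixed $k$. Its diagonal entries are $j/N+k^2/N^2$ for the core, $k/N$ for each of the $j$ follower satellites, and $1+k/N$ for each leader satellite. By Weyl's inequality, letting $w\to\infty$ and then $N\to\infty$ gives, for $j\ge1$,
\[
NC(S)\to j,\qquad \frac{2R(S)}{N}\to\frac1j+\frac jk.
\]
For $j=0$, these limits are $0$ and $\infty$, and the product in the statement diverges. We again have $NC^*\to k$, and now $\lim2R^*/N\le3/\sqrt k$. For $j\ge1$, the limit of the product is therefore at least $\frac{j/k}{3/\sqrt k}\cdot\frac kj=\sqrt k/3$. It remains to choose $N$, and then $w$, large enough.
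\end{IEEEproof}

\section{Conclusion}\label{conclusion.sec}
For noise-free leaders in undirected networks, holding the variance within a factor $1+\varepsilon$ of its minimum costs a worst-case factor of $\Theta(\min\{1/\varepsilon,\sqrt k\})$ in convergence rate. A local search attains this rate guarantee with exactly $k$ leaders, while preserving the variance of any starting set up to the factor $1+\varepsilon$.

We have determined the order of the trade-off, but not its constant. The value of $c$ in our proof is far too small to give a useful numerical guarantee, and the constant in our running time bound is proportional to $1/\delta$. A natural next question is the largest fraction of the optimal rate that can always be achieved together with a constant-factor bound on the variance. Corollary~\ref{exist.cor} shows that this fraction is positive, and Proposition~\ref{path.prop} shows that it is at most $3/4$.

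\begin{thebibliography}{99}

\bibitem{PB10} S.~Patterson and B.~Bamieh, ``Leader selection for optimal network coherence,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{PSFS} M.~Pirani, E.~Moradi Shahrivar, B.~Fidan, and S.~Sundaram, ``Robustness of leader-follower networked dynamical systems,'' arXiv:1604.08651, 2016.

\bibitem{PMD} S.~Patterson, N.~McGlohon, and K.~Dyagilev, ``Optimal $k$-leader selection for coherence and convergence rate in one-dimensional networks,'' arXiv:1604.07094, 2016.

\bibitem{MS12} S.~Mahalanabis and D.~\v{S}tefankovi\v{c}, ``Subset selection for Gaussian Markov random fields,'' arXiv:1209.5991, 2012.

\bibitem{CBP14} A.~Clark, L.~Bushnell, and R.~Poovendran, ``A supermodular optimization framework for leader selection under link noise in linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{LFJ14} F.~Lin, M.~Fardad, and M.~R. Jovanovi\'c, ``Algorithms for leader selection in stochastically forced consensus networks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

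\bibitem{GS12} V.~Guruswami and A.~K. Sinop, ``Optimal column-based low-rank matrix reconstruction,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2012.

\bibitem{YB26a} P.~Yalamanchili and A.~Bhaskara, ``Graph augmentation for minimizing effective resistances using column subset selection,'' arXiv:2612.12105, 2026.

\bibitem{ZWLZ} X.~Zhou, R.~Wang, W.~Li, and Z.~Zhang, ``Maximizing the smallest eigenvalue of grounded Laplacian matrix,'' arXiv:2110.12576, 2021.

\bibitem{CABP14} A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran, ``Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{YB26b} P.~Yalamanchili and A.~Bhaskara, ``Edge augmentation to improve algebraic connectivity,'' arXiv:2612.09517, 2026.

\bibitem{AS17} S.~Alamdari and D.~Shmoys, ``A bicriteria approximation algorithm for the $k$-center and $k$-median problems,'' in \emph{Proc. Workshop on Approximation and Online Algorithms}, 2017.

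\bibitem{JV01} K.~Jain and V.~V. Vazirani, ``Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation,'' \emph{J. ACM}, vol.~48, 2001.

\bibitem{AGK04} V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit, ``Local search heuristics for $k$-median and facility location problems,'' \emph{SIAM J. Comput.}, vol.~33, 2004.

\bibitem{BSS12} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.

\bibitem{FL24} M.~Fornace and M.~Lindsey, ``Column and row subset selection using nuclear scores: Algorithms and theory for Nystr\"om approximation, CUR decomposition, and graph Laplacian reduction,'' arXiv:2407.01698, 2024.

\bibitem{LP16} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\end{thebibliography}

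\end{document}
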